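# Every PSPACE Problem Is Equivalent to a Fixed Global Temporal Task for Robots That Can Wait

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the complexity of optimal control synthesis for multi-robot systems depends on the global task. The task is a fixed Linear Temporal Logic formula whose propositions state that some robot occupies a region of a given type. The input is any number of weighted transition systems that move synchronously and can wait at no cost. We show that for every problem in PSPACE there is a co-safe, next-free task for which deciding feasibility and computing the optimal cost are both polynomial-time equivalent to that problem. Hardness holds for identical robots on a connected undirected graph with unit costs, and the matching algorithm handles every team. Thus some tasks are exactly as hard as factoring or graph isomorphism and, if P ≠ NP, some are neither polynomial nor NP-hard. We also show, unconditionally, that the set of co-safe tasks whose optimal plans can be written out in polynomial time is $\Sigma^0_2$-complete. Hence no effective criterion captures all of them.

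## I. Introduction

Temporal logic planning asks for robot motions that accomplish tasks such as sequencing, surveillance or repeated meetings. In top-down approaches, one Linear Temporal Logic (LTL) formula is assigned to the whole team. Plans are then sought in the product of the robots' transition systems with an automaton for the formula [1]–[3]. This product grows exponentially with the number of robots.

Much work aims to avoid it. Kantaros and Zavlanos [1] explore the product with sampled trees and prove asymptotic optimality. With biased sampling they handle products with about $10^{800}$ states [4]. Other methods search reduced graphs [5] or decompose the task [6], and a recent survey still names scalability as the main challenge [7]. These results raise a basic question: for which tasks does synthesis remain polynomial as the team and the workspace grow? One would hope for a test that separates the scalable tasks from a few kinds of hard ones.

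We prove that there is no such test, and that the kinds of hardness are as varied as they could be. For a fixed co-safe task and robots that wait for free, synthesis is in PSPACE. We show that, conversely, every problem in PSPACE is polynomial-time *equivalent* to synthesis for some fixed task.

The main difficulty is the upper bound. A formula sees only which types of region are occupied. It cannot restrict the input team, count robots or tell them apart, so a task that lets the intended team compute might let another team compute something harder. Three ideas prevent this.

1. The task is also completed by exposing a departure from the intended behavior. Such a departure can be exposed by retiming at most ten robots, at no extra cost.
2. The intended robots only run a binary counter, so their paths do not depend on the intermediate results of the computation. We can therefore optimize over all ways in which an arbitrary team can share this work.
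3. The computation is carried out by a finite automaton that LTL cannot express. Its run is encoded in the *order* in which the robots move, which the robots cannot restrict.

The closest complexity results are the following. Reachability in products of automata is PSPACE-complete [8], and its dependence on the number of components is studied in [9]. Classifications are known for LTL operator fragments over one explicit system [10] and for intersections of automata from restricted language classes [11]. These works do not classify individual formulas over arbitrary teams. Ladner [12] constructed NP-intermediate problems, and such problems arise in classical planning when the inputs are restricted to chosen classes of causal graphs [13]. Our theorem has the form of the results of Feder and Vardi [14] for fragments of existential second-order logic, and of Bodirsky and Grohe [15] for infinite-domain constraint satisfaction. We know of no earlier result of this form for temporal logic planning.

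We use several known techniques. The counter form of PSPACE comes from Barrington [16], Cai and Furst [17] and Hertrampf et al. [18]. Comparing successive configurations with two heads is classical in the theory of multi-head automata; see [19]. We evaluate automata on compressed words as in [20].

The formulas we construct are large and artificial, and their hard instances have exponentially long plans. Our results do not exclude classifications of restricted fragments of LTL.

Sections II and III give the background, the model and the main theorem. Section IV constructs the task and its algorithm, and Section V proves them correct. Section VI derives the consequences for scalability.

## II. Preliminaries

Let $\mathcal{AP}$ be a finite set of propositions and let $\Sigma=2^{\mathcal{AP}}$. LTL formulas are interpreted over $\Sigma^\omega$ as usual. A finite word is a *good prefix* for $\phi$ if all its infinite extensions satisfy $\phi$. The formula is *co-safe* if every word satisfying it has a good prefix [21].

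A language is *stutter-invariant* if membership is unaffected by changing the positive, finite number of consecutive repetitions of letters. It is *first-order* if it is defined by a first-order sentence over word positions, using their order and their letters. We use two published facts, both of which are effective.

**Fact 2.1** ([22]–[24]). Every stutter-invariant first-order subset of $\Sigma^\omega$ is defined by an LTL formula without the next operator.

**Fact 2.2** ([25]). Every regular language $R\subseteq\Lambda^+$ is the projection of a first-order language $R'\subseteq(\Lambda\times\{0,1\})^+$.

In Fact 2.2, the extra bits record the state of an automaton at regular intervals. We write $[m]=\{1,\dots,m\}$, and $y_j$ for the $j$-th least significant bit of an integer $y$.

## III. Problem Formulation

**Definition 3.1 (wTS).** Robot $r$ is a weighted transition system. It has a finite state set $Q_r$, an initial state, directed transitions with nonnegative integer costs written in binary, and a labeling $L_r:Q_r\to\Sigma$. Every state has a self-loop of cost zero.

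**Definition 3.2 (PTS).** In the product transition system of a team of $N$ robots, every robot takes one transition per step, and the costs are added. The label of $(q_1,\dots,q_N)$ is $\bigcup_r L_r(q_r)$.

The *trace* of a team path is its sequence of labels. The *own trace* of robot $r$ is its sequence of labels under $L_r$. Paths begin at initial states unless stated otherwise. Robots interact only through the task.

This is the product used in [1], with the waiting transitions of its experiments, and with propositions that robots may share, as in [2], [3]. In the notation of [1], a proposition is a disjunction of statements $\pi_r^\ell$, meaning that robot $r$ is at location $\ell$. A meeting of any number of robots is expressed by $\neg p$, where $p$ labels their states away from the meeting point. For example, the nine-robot task in [1] is a formula over seven propositions, and it stays the same when the meeting groups grow.

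For a co-safe task $\phi$, a *plan* is a finite team path whose trace is a good prefix. The robots then wait forever, so the suffix cost is zero. Let $J^*$ be the least cost of a plan, or $\infty$ if there is none. The problem $\mathrm{Feas}(\phi)$ asks whether $J^*<\infty$ for a given team. The problem $\mathrm{Opt}(\phi)$ asks whether $J^*\le\theta$ for a given team and integer $\theta$.

**Problem 1.** Determine which complexities these problems can have for a fixed $\phi$, and whether the polynomial cases can be recognized.

### A. A Solution to Problem 1

Both problems are in PSPACE. Indeed, a cheapest plan can be taken to be a simple path in the product of the PTS with a finite automaton for the good prefixes, and it can be guessed step by step. Our main theorem is a converse.

**Theorem 3.3.** For every language $A\subseteq\{0,1\}^*$ in PSPACE there is a co-safe, next-free LTL formula $\phi_A$ with the following properties.

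**(a)** From a word $x$ one can construct, in polynomial time, a team that has a plan if and only if $x\in A$. Its robots share one connected undirected graph, with unit cost per move and at most one proposition per state. Every plan for this team has at least $2^{|x|}$ steps.

**(b)** For any team, let $E$ be the least cost of a plan in which at most ten robots move. A polynomial-time algorithm computes $E$, a value $H\le E$ and a word $x$ such that
$$
J^*=\begin{cases}H&\text{if }x\in A,\\ E&\text{if }x\notin A.\end{cases}
$$
The values $E$ and $H$ may be infinite.

The formula is computable from a machine for $A$ and a polynomial bound on its space.

## IV. Construction of the Task and Its Synthesis Algorithm

Fix $A$. The proofs of all lemmas are in the Appendix.

### A. Construction of the Counter

**Lemma 4.1 (Counter form).** There are a finite alphabet $G$, a regular language $R_0$, and a polynomial-time map from $x$ to integers $m,s$, a word $g_1\cdots g_s\in G^s$ and a function $\kappa:[s]\to[m]$, such that:

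- $s>m\ge\max(|x|,3)$, the number $s+m+1$ is divisible by $3$, and $\kappa(j)=j$ for $j\le m$;
- $x\in A$ if and only if $V_0V_1\cdots V_{2^m-1}\in R_0$, where
$$V_y=(g_1,y_{\kappa(1)})\cdots(g_s,y_{\kappa(s)})\,\#.$$

We next add letters that increment the counter. There are four *marks*: the *data marks* $\mathsf 0,\mathsf 1$ and the *signal marks* $\mathsf a,\mathsf b$. Let $\Lambda$ be the set of pairs consisting of a *symbol* in $G\cup\{\mathsf{flip},\mathsf{keep},\#\}$ and a set of marks.

Put $\rho=s+m+1$, and set $\kappa(s+j)=\kappa(\rho+j)=j$ for $j\in[m]$. For $S\subseteq[m]$ and $0\le y<2^m$, define the *round* $W_{S,y}\in\Lambda^\rho$ as follows.

- At offset $i\le s$ the symbol is $g_i$.
- At offset $s+j$ it is $\mathsf{flip}$ if $y_1=\dots=y_{j-1}=1$, and $\mathsf{keep}$ otherwise. These are the *update letters*.
- At offset $\rho$ it is $\#$.
- Every letter has the marks $\mathsf a$ and $\mathsf b$. The letter at offset $i<\rho$ also has the data mark $y_{\kappa(i)}$ if $\kappa(i)\in S$.

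The word
$$B_S=W_{S,0}W_{S,1}\cdots W_{S,2^m-1}$$
is the intended behavior of a robot responsible for the bits in $S$.

Let $R\subseteq\Lambda^+$ be the following regular language, which does not depend on $x$. Its words are sequences of rounds. Each round consists of one or more letters with symbols in $G$, one or more update letters, and one letter with symbol $\#$. In addition:

- every letter has both signal marks, the $\#$ letters have no data mark, and all other letters have exactly one;
- an update letter has symbol $\mathsf{flip}$ exactly when all earlier update letters of its round have mark $\mathsf 1$;
- all update letters of a round have mark $\mathsf 1$ exactly when that round is the last;
- deleting the update letters and the signal marks gives a word of $R_0$.

Thus $B_{[m]}\in R$ if and only if $x\in A$.

The language $R$ cannot check that the rounds are the right ones for $x$. For this we use three rules. They concern the letters at offsets $1,2,\dots$ after a marker $\mu$, which is either $\#$ or a start symbol $\vdash$.

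- **(R1)** For $i\le\rho$, the symbol at offset $i$ is $g_i$ if $i\le s$, is $\mathsf{flip}$ or $\mathsf{keep}$ if $s<i<\rho$, and is $\#$ if $i=\rho$. The letter has both signal marks and at most one data mark.
- **(R2)** If $\mu={\vdash}$ and $i\le m$, the letter at offset $i$ does not have mark $\mathsf 1$.
- **(R3)** Let $i<\rho$, and let $i'$ be the next offset with $\kappa(i')=\kappa(i)$. The set of data marks at $i'$ equals that at $i$, with $\mathsf 0$ and $\mathsf 1$ exchanged if the symbol at $i$ is $\mathsf{flip}$.

A *pattern* is a word $\langle_\mu\,\pi_1\cdots\pi_n\,\rangle$, where $n\ge1$, each $\pi_i$ is in $\Lambda\cup\{*\}$, and at most two of the $\pi_i$ differ from $*$. It *matches* a word $(\gamma_0,M_0)\cdots(\gamma_{n+1},M_{n+1})$ of symbols and mark sets if $\gamma_0=\mu$ and $(\gamma_i,M_i)=\pi_i$ whenever $\pi_i\ne *$.

A violation of a rule is specified by $\mu$ and the letters at one or two offsets. Let $F_x$ contain one pattern for each violation, closed immediately after the last offset involved. This list is computable in polynomial time. A word $u\in\Lambda^+$ is *$x$-legal* if no pattern of $F_x$ matches a factor of $(\vdash,\emptyset)\,u\,(\dashv,\emptyset)$.

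**Lemma 4.2 (Legal words).** Let $u\in R$. Suppose that $u_1,\dots,u_k$ are $x$-legal and have the same symbols as $u$, and that at each position the union of their mark sets is the mark set of $u$. Then $u=B_{[m]}$, $x\in A$, and $u_r=B_{S_r}$ for sets $S_r$ that cover $[m]$.

### B. Construction of Certificates

Fix a deterministic one-tape machine that, on input $x$, writes the patterns of $F_x$ in polynomial time. It prepares them in a scratch alphabet, converts them in a final left-to-right sweep, and halts beyond the list. Hence every pattern that occurs in any of its configurations belongs to $F_x$.

A configuration is a word of tape cells in which the scanned cell also carries the state. A halting configuration is its own successor. Let $\delta$ give the next content of a cell from its own content and that of its two neighbors. A neighbor that is not a cell is treated as blank.

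A word
$$z=C_0\dagger C_1\ddagger C_2\ddagger\cdots\ddagger C_T,\qquad T\ge1,$$
is *well formed* if the $C_t$ are nonempty words of cells, $C_0$ is an initial configuration padded with blanks, and $C_T$ contains a halting state. It is a *certificate for $x$* if, in addition, the $C_t$ have equal length and are the successive configurations on input $x$.

Certificates can be constructed and recognized in polynomial time. A certificate determines $x$, and the patterns that occur in it are exactly those of $F_x$.

Let $\Gamma$ consist of the symbols of $\Lambda$, the cells, and the four *separators* $\vdash,\dashv,\dagger,\ddagger$. Symbols other than $\vdash$ and $\dashv$ are *inner*. A pair of words $(v_0\cdots v_n,\ v'_0\cdots v'_n)$ over $\Gamma$, with $n\ge2$, is *faulty* in either of two cases.

- **(F1)** $v_0=v'_0={\vdash}$, and the words differ.
- **(F2)** $v_0={\vdash}$ and $v'_0=\dagger$. Moreover, either for some $i$ exactly one of $v_i,v'_i$ is a separator, or for some $0<i<n$ the symbol $v_i$ is a cell and $v'_i\ne\delta(v_{i-1},v_i,v_{i+1})$.

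**Lemma 4.3 (Certificates).** Let $z,z'$ be nonempty words of inner symbols. Consider the pairs formed by a factor of ${\vdash}z{\dashv}$ and a factor of ${\vdash}z'{\dashv}$. If $z\ne z'$, some pair is faulty. If $z=z'$ is well formed, then no pair is faulty if and only if $z$ is a certificate.

### C. Construction of the Formula

The propositions are $\mathsf{out}$, the four marks, and the *tiles*
$$(k,\gamma,f)\in\{1,2,3\}\times\Gamma\times\mathbb Z_3.$$
We call $k$ the *layer*, $\gamma$ the symbol and $f$ the *phase* of the tile. A tile is inner if its symbol is. Put $t_0=(1,\vdash,0)$.

The task can be completed by a proper word or by an alarm.

*1) Proper words.* A *route* is a triple $(z,z',u)$, where $z,z'$ are nonempty words of inner symbols and $u\in\Lambda^+$. It determines tiles $t_0,\dots,t_n$, in which $t_i$ has phase $i\bmod 3$. These tiles spell ${\vdash}z{\dashv}$ on layer 1, then ${\vdash}z'{\dashv}$ on layer 2, and then the symbols of $u$, enclosed by $\vdash$ and $\dashv$, on layer 3. Let $M_i$ be the mark set of the corresponding letter of $u$, or $\emptyset$ if $t_i$ does not come from $u$.

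A word over $\Sigma$ *executes* the route if it is a concatenation of blocks $D_0\cdots D_n$ of the following form. The block $D_0$ uses only the letters $\emptyset$ and $\{t_0\}$, begins with $\emptyset$, and ends with $\{t_0\}$. For $i\ge1$,
$$
D_i\in\{t_i\}^+\,\{t_i,c_1\}^+\{t_i\}^+\cdots\{t_i,c_l\}^+\{t_i\}^+ \tag{1}
$$
for some $l\ge0$ and some marks, possibly repeated, with $\{c_1,\dots,c_l\}=M_i$.

The factors $\{t_i,c\}^+$ are *pulses*. Delete the data marks from $c_1\cdots c_l$. The *signal* of the block is $1$ if the remaining sequence has a prefix in $\mathsf a^+\mathsf{bb}\cup\mathsf b^+\mathsf{aa}$, and is $0$ otherwise.

Let $R'$ be obtained from $R$ by Fact 2.2. A word is *proper* if it executes a route $(z,z',u)$ such that $z$ is well formed and $u$, annotated with the signals of its blocks, belongs to $R'$. In particular, $u\in R$.

*2) Alarms.* A word *reads* $(\gamma_0,M_0)\cdots(\gamma_n,M_n)$ *on layer $k$* if it splits into nonempty blocks $D_0\cdots D_n$ such that, for some phase $f$:

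- each letter of $D_i$ contains $(k,\gamma_i,f+i)$ and no other tile of layer $k$;
- $M_i$ is the set of marks that occur in $D_i$.

A *window* reads words on two layers using the same blocks, with $n\ge2$, and has inner symbols on both layers in the *middle blocks* $D_1,\dots,D_{n-1}$.

A word *raises an alarm* in any of the following cases. In the first two, $X$ and $Y$ are letters at equal or adjacent positions, in either order.

- **(A0)** $X\not\subseteq\{t_0\}$, and $Y$ contains no tile.
- **(A1)** $X$ contains an inner tile of some layer, and $Y$ contains no tile of that layer.
- **(A2)** Some factor is a window on layers 1 and 2 whose symbols form a faulty pair.
- **(A3)** Some factor is a window on layers 1 and 3 whose layer-1 symbols form a pattern that matches the word read on layer 3.

*3) The task.* Let $K$ be the set of finite words that begin with $\emptyset$, never contain $\mathsf{out}$, and either are proper or raise an alarm.

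All these conditions are stutter-invariant. They are also first-order. Block boundaries are detected by changes of tile, and the marks and signal of a block are first-order properties of that block. Well-formedness, faultiness, matching and membership in $R'$ are first-order properties of the sequence of blocks.

By Fact 2.1, some next-free formula $\phi$ defines $K\Sigma^\omega$. It is co-safe. Its good prefixes are exactly the words in $K\Sigma^*$, as one sees by appending $\{\mathsf{out}\}^\omega$. Therefore $J^*$ is the least cost of a team path with trace in $K$. We obtain $\phi_A$ from $\phi$ by a relabeling at the end of Section V.

### D. Construction of Optimal Plans

If some initial label is nonempty, there is no plan, and we return $E=H=\infty$ with any $x$. From now on, all initial labels are empty and all states labeled $\mathsf{out}$ have been deleted. A robot that stays at its initial state then contributes nothing to the trace.

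Whenever a certificate $z$ is given, the notation $m,s,\rho,B_S$ refers to the word $x$ that it certifies.

**Definition 4.4 (Crew).** A *crew* for a certificate $z$ consists of at least eleven distinct robots $r$, nonempty sets $S_r$ that partition $[m]$, and paths of these robots that execute $(z,z,B_{S_r})$ at total cost less than $E$.

The algorithm finds a cheapest crew using two kinds of auxiliary path.

A *header path* starts at a robot's initial state and executes just the layer-1 part ${\vdash}z{\dashv}$ of some route.

Given a certificate, the $\#$ tile is the same in every round, because $3$ divides $\rho$. A *probe* starts at any state labeled with that tile alone. It then passes through $m+1$ blocks carrying the tiles of offsets $1,\dots,m+1$, with arbitrary marks and no other tiles.

**Algorithm 1.**

1. Compute $E$. Set $H=E$ and let $x$ be the empty word.
2. For each robot, compute one cheapest header path, if there is one. Perform steps 3–5 for every certificate $z$ spelled by one of these paths.
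3. For each robot $r$ and state $q$, compute one cheapest probe from $q$, if there is one. Let $S(q)$ be the set of offsets $j\le m$ at which this probe has a data mark. Call $(r,S(q))$ a *candidate* if $S(q)\ne\emptyset$ and $2^{|S(q)|}\le|Q_r|+1$.
4. For each candidate $(r,S)$, compute the least cost $c(r,S)$ of executing $(z,z,B_S)$. Call the candidate *light* if $3c(r,S)<E$. Let $O_r$ be the union of the sets in the light candidates of $r$.
5. Try every choice of at most two candidates with distinct robots, and let $U$ be the union of their sets. Give those robots their sets. Give each other robot $r$ the set $O_r\setminus U$, omitting it if this set is empty. If all resulting pairs are candidates and form a crew of cost less than $H$, set $H$ to that cost and $x$ to the word certified by $z$.
6. Return $E$, $H$ and $x$.

### E. Complexity Analysis

Step 1 needs $O(N^{10})$ shortest-path computations, each in the product of at most ten robots with a fixed automaton. Steps 2 and 3 are shortest-path computations for one robot. We choose simple paths in the relevant products, so $|z|$ is polynomial in the input size, and hence so are $m$ and $\rho$. Step 5 examines polynomially many choices.

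In step 4, associate a $(\min,+)$ matrix with each tile and mark set. Its $(q,q')$ entry is the least cost of a path from $q$ to $q'$ whose labels after $q$ form a block (1). Then $c(r,S)$ is the least entry of the product of a vector for $D_0$ with the matrices of the remaining blocks. This product is exponentially long, but it can be evaluated recursively.

Let $0\le h\le m$, and let $\eta$ assign values to the bits of $S$ above position $h$. Choose a multiple $y$ of $2^h$, with $y<2^m$, that agrees with $\eta$. Put
$$X_{h,\eta}=W_{S,y}W_{S,y+1}\cdots W_{S,y+2^h-2}.$$
No carry leaves the lowest $h$ bits in these rounds, so this word depends only on $h$ and $\eta$. The words $X_{0,\eta}$ are empty, and
$$
X_{h,\eta}=X_{h-1,\eta0}\;W_{S,\,y+2^{h-1}-1}\;X_{h-1,\eta1},
\qquad B_S=X_{m,\emptyset}\,W_{S,2^m-1}.
$$
Here $\eta0$ and $\eta1$ extend $\eta$ at bit $h$ if $h\in S$, and both equal $\eta$ otherwise. Phases depend only on offsets, so the matrices obey the same recursion.

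There are at most $(m+1)2^{|S|}\le(m+1)(|Q_r|+1)$ of these words, and all finite matrix entries have polynomially many bits. Hence Algorithm 1 runs in polynomial time.

## V. Correctness and Optimality

We first show that every plan cheaper than $E$ yields a crew. We then prove that Algorithm 1 finds a cheapest crew, and finally we construct the hard teams.

A window is *trimmed* if its first and last blocks are single letters. Trimming a window preserves (A2) and (A3).

**Lemma 5.1 (Alarms need few robots).**

1. If a team trace raises (A0) or (A1), so does the own trace of some robot.
2. Suppose that a robot's own trace does not raise (A1). If it carries a tile of one of the two layers during a middle block of a trimmed window, then it carries the window's tile of that layer throughout the window.
3. Every team path that raises an alarm costs at least $E$.

A robot's path *shows* a word on layer $k$ if its own trace has a factor that reads this word on layer $k$, contains no other tiles, and contains no marks unless $k=3$.

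**Lemma 5.2 (Alignment).** Consider paths of two or three distinct robots. Suppose that the first shows a word on layer 1. Suppose that the others show words of the same length on a layer $k\in\{2,3\}$, using the same tiles as each other. Then some team path, of at most their total cost, has a factor that reads these symbols on both layers with common blocks. The mark set of each block is the union of the robots' mark sets.

Consequently, aligning paths of total cost less than $E$ never produces an alarm.

**Lemma 5.3 (No shared bits).** Let $z$ be a certificate. If three distinct robots execute $(z,z,B_S)$, $(z,z,B_{S'})$ and $(z,z,B_{S''})$ at total cost less than $E$, then $S\cap S'=\emptyset$.

**Lemma 5.4 (Splitting).** Suppose that a team path executes $(z,z',u)$ and that no own trace raises (A0). Then each robot is either *idle*, with all its labels contained in $\{t_0\}$, or *active*, executing a route $(z,z',u_r)$. The words $u_r$ have the symbols of $u$, and at each position the union of their mark sets is that of $u$.

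**Lemma 5.5 (Merging).** Let $z$ be a certificate for $x\in A$. Suppose that at least three distinct robots have paths executing $(z,z,B_{S_r})$, where the sets $S_r$ cover $[m]$. Then there is a plan in which only these robots move, and whose cost is the sum of the costs of these paths.

**Proposition 5.6 (Structure of optimal plans).** The value $J^*$ is the minimum of $E$ and the costs of all crews whose certificate is for a word in $A$.

*Proof.* By Lemma 5.5, $J^*$ is at most this minimum.

Conversely, take a team path with trace in $K$ and cost less than $E$. By Lemma 5.1, its trace raises no alarm. Neither does any own trace, since a robot can follow its path while all others stay at their initial states. The trace is therefore proper, with some route $(z,z',u)$, and Lemma 5.4 applies. Keeping the idle robots at their initial states changes only $D_0$ and leaves a proper trace. Hence at least eleven robots are active.

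Align one active robot on layer 1 with another on layer 2. No faulty pair can result, so by Lemma 4.3, $z=z'$ is a certificate for some $x$.

Next fix an active robot $r$. Any other active robot shows every pattern of $F_x$ on layer 1. Aligning the two cannot raise (A3), so $u_r$ is $x$-legal. Lemma 4.2 now gives $x\in A$ and $u_r=B_{S_r}$, where the $S_r$ cover $[m]$. They are pairwise disjoint by Lemma 5.3.

Suppose that at most ten of these sets are nonempty. Keep their robots, adding other active robots if needed to have three. Lemma 5.5 then gives a plan of cost less than $E$ in which at most ten robots move, a contradiction. So the robots with nonempty sets form a crew, and it costs no more than the given path. ∎

**Theorem 5.7 (Optimality).** For the task $\phi$, the output of Algorithm 1 satisfies $J^*=H$ if $x\in A$, and $J^*=E$ otherwise.

*Proof.* The algorithm accepts only crews. If there is no crew, then $H=E=J^*$. Otherwise, by Proposition 5.6, it suffices to show that all crews have the same certificate and that the algorithm finds a cheapest one.

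*The certificate is unique.* Call a crew member light if three times its cost is less than $E$. At most two members of a crew are not light, so at least nine are light. Given two crews, choose distinct robots, one light in each. If the certificates differed, aligning these robots would raise (A2) at cost less than $E$.

Fix a cheapest crew, with certificate $z$.

*Step 2 finds $z$.* A member's cheapest header path costs no more than its path in the crew. If it spelled a word other than $z$, aligning it with another member would raise (A2) at cost less than $E$.

*Step 3 finds the crew's sets.* Let $r$ be a member with set $S$. For $1\le y<2^m$, let $q_y$ be its state at the last instant of the $\#$ block that precedes round $y$. Its path continues from $q_y$ with a probe. Replace everything after $q_y$ by the probe chosen in step 3. This does not increase the cost.

We claim that the set of data marks of the chosen probe at offset $j\le m$ is $\{y_j\}$ if $j\in S$, and is empty otherwise. If not, the new path violates (R3) at offsets $s+j$ and $\rho+j$, counted from the marker before round $y-1$. The probe has $m+1$ blocks, so it also contains the last block needed to match the corresponding pattern. Another member shows that pattern on layer 1. Aligning the two raises (A3) at cost less than $E$, which is impossible.

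Thus $S(q_y)=S$, and the state $q_y$ determines the bits of $y$ in $S$. As $y$ varies, these bits take at least $2^{|S|}-1$ values. Hence $2^{|S|}\le|Q_r|+1$, and $(r,S)$ is a candidate. Since the crew is cheapest, the path of $r$ costs exactly $c(r,S)$.

*Step 5 finds the partition.* Take light candidates of two different robots, and a light crew member distinct from both. Their total cost is less than $E$, so Lemma 5.3 shows that the sets of the two candidates are disjoint. Hence the sets $O_r$ are pairwise disjoint.

Consider the iteration of step 5 that chooses the crew's non-light members. Let $r$ be any other robot, and put $S_r=\emptyset$ if it is not a member. Clearly $S_r\subseteq O_r\setminus U$. Conversely, each $j\in O_r\setminus U$ belongs to the set of some light member $r'$. Then $j\in O_{r'}$, so $r'=r$. Therefore $S_r=O_r\setminus U$, and this iteration recovers the crew. ∎

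**Theorem 5.8 (Hardness).** From $x$ one can construct, in polynomial time, a team on one connected undirected graph with unit move costs that has a plan for $\phi$ if and only if $x\in A$. Every such plan has at least $2^m$ steps.

*Proof.* Compute a certificate $z$ for $x$. For each $j\in[m]$, we first define a directed graph of *rooms*, each with a tile and a mark set.

The graph starts with a chain of unmarked rooms spelling ${\vdash}z{\dashv}$ on layer 1, the same word on layer 2, and $\vdash$ on layer 3. It also has layer-3 rooms $(i,\gamma,v)$, where $i\in[\rho]$, $\gamma$ is a symbol allowed at offset $i$ by (R1), and $v\in\{0,1\}$. Such a room has both signal marks, and it has the data mark $v$ if $i<\rho$ and $\kappa(i)=j$. The remaining arcs are as follows.

- The layer-3 room $\vdash$ leads to $(1,g_1,0)$.
- For $i<\rho$, the room $(i,\gamma,v)$ leads to $(i+1,\gamma',v')$ for every allowed $\gamma'$. Here $v'=1-v$ if $i=s+j$ and $\gamma=\mathsf{flip}$, and $v'=v$ otherwise.
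- The room $(\rho,\#,v)$ leads to $(1,g_1,v)$ and to an unmarked layer-3 room $\dashv$.

Give the first room phase $0$, and let the phase increase by one along every arc. This is consistent because $3$ divides $\rho$.

Replace a room with tile $t$ and marks $c_1,\dots,c_l$ by an undirected path labeled
$$\{t\},\{t,c_1\},\{t\},\dots,\{t,c_l\},\{t\}.$$
Replace each arc by an undirected edge from the last node of its source to the first node of its target. Attach an unlabeled initial node for robot $j$ to the first room. Join the $m$ initial nodes to one node labeled $\mathsf{out}$, and add the waiting loops.

Robot $j$ can execute $(z,z,B_{\{j\}})$. If $x\in A$, Lemma 5.5 therefore gives a plan.

For the converse, consider paths that avoid $\mathsf{out}$, so that each robot stays in its own part of the graph. We show that no such path raises an alarm. No own trace raises (A0) or (A1), by construction. By Lemma 5.1, neither does the team trace.

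Now consider a trimmed window. By Lemma 5.1, every robot that is on one of its layers during a middle block stays on that layer throughout. Adjacent rooms have different phases, and crossing an arc backwards lowers the phase. Such a robot therefore follows a directed path of rooms, one per block, and crosses each middle room from end to end.

The symbols on layers 1 and 2 are thus factors of ${\vdash}z{\dashv}$. This excludes (A2), by Lemma 4.3. It also shows that any pattern read on layer 1 belongs to $F_x$. If such a pattern matched, the layer-3 robots would all start at a marker, and so would have equal offsets in every middle block. At offsets belonging to bit $j$, data marks can come only from robot $j$, whose rooms obey (R1)–(R3). No rule is violated, which excludes (A3).

So every trace in $K$ is proper, and Lemma 5.4 applies to it. Each resulting word $u_r$ is $x$-legal. Otherwise we could align robot $r$ with another robot that shows $z$, and raise (A3). Lemma 4.2 gives $x\in A$ and $u=B_{[m]}$, which has $2^m$ rounds. ∎

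*Proof of Theorem 3.3.* It remains to use only one proposition per state. Introduce a proposition $p_X$ for each nonempty set $X$ of the old propositions. Obtain $\phi_A$ from $\phi$ by replacing every $p$ with $\bigvee_{X\ni p}p_X$.

Decode a new label as the union of the sets $X$ for which it contains $p_X$. Decoding is surjective and commutes with unions. So a team has the same plans for $\phi_A$ as its decoded team has for $\phi$, and Theorem 5.7 gives (b). For (a), replace every nonempty label $X$ in Theorem 5.8 by $\{p_X\}$. Every step in the construction of $\phi_A$ is effective. ∎

## VI. Consequences for Scalability

Both consequences concern the model of Section III.

### A. The Possible Complexities

**Corollary 6.1.** Let $A\in\mathrm{PSPACE}$ be different from $\emptyset$ and $\{0,1\}^*$. Then $A$, $\mathrm{Feas}(\phi_A)$ and $\mathrm{Opt}(\phi_A)$ are equivalent under polynomial-time many-one reductions.

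*Proof.* Theorem 3.3(a) reduces $A$ to $\mathrm{Feas}(\phi_A)$. To reduce the latter to $\mathrm{Opt}(\phi_A)$, take $\theta$ to be the size of the product automaton times the sum of all transition costs. Finally, by Theorem 3.3(b), $J^*\le\theta$ holds exactly when $E\le\theta$, or when $H\le\theta$ and $x\in A$. A reduction to $A$ therefore outputs $x$, a fixed member of $A$, or a fixed non-member. ∎

In particular, there are tasks complete for NP, for coNP, for every level of the polynomial hierarchy, and for PP. There are also tasks equivalent to graph isomorphism and to the decision version of factoring. If $\mathrm P\ne\mathrm{NP}$, Ladner's theorem [12] gives a language in NP that is neither in P nor NP-hard, and hence a task with the same properties.

### B. Recognizing Scalable Tasks

Call a co-safe task *scalable* if some polynomial-time algorithm, given any team, writes out an optimal plan step by step or correctly reports that there is none.

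**Corollary 6.2.**

1. The set of scalable tasks is $\Sigma^0_2$-complete.
2. If $\mathrm P\ne\mathrm{PSPACE}$, neither the set of co-safe tasks with $\mathrm{Opt}(\phi)\in\mathrm P$ nor its complement is recursively enumerable.

*Proof.* (1) Co-safety is decidable [21], and so is the correctness of an output on a given team. Scalability says that some machine with a polynomial clock is correct on all teams. It is therefore a $\Sigma^0_2$ property.

For hardness, it is $\Sigma^0_2$-complete to decide whether a machine $M$ prints only finitely often [26]. Let
$$A=\{1^n: M\text{ prints at step }n\}.$$
If $A$ is infinite, Theorem 3.3(a) gives infinitely many feasible teams of size polynomial in $n$ whose plans have at least $2^n$ steps. So $\phi_A$ is not scalable.

If $A$ is finite, run Algorithm 1 and look up $x$ in a table. When $J^*=E$, output the plan from step 1. Otherwise $x\in A$, so $m$ and $\rho$ are bounded by constants. The crew's paths can then be chosen of polynomial length, and the proof of Lemma 5.5 merges them in polynomial time. So $\phi_A$ is scalable.

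(2) Given a machine $M$, let $A_1$ consist of the true quantified Boolean formulas $x$ such that $M$ halts on empty input within $|x|$ steps. Let $A_2$ consist of the other true formulas. Under the assumption, $A_1\in\mathrm P$ exactly when $M$ never halts, and $A_2\in\mathrm P$ exactly when it halts. By Theorem 3.3, $\mathrm{Opt}(\phi_A)\in\mathrm P$ if and only if $A\in\mathrm P$. Both the halting problem and its complement therefore reduce to the set in question. ∎

Equivalence of LTL formulas is decidable. By part (1), every recursively enumerable family of scalable tasks therefore misses some scalable task, even up to logical equivalence. This applies to every decidable syntactic fragment, and every effective decomposition test, that guarantees scalability.

## VII. Conclusion

We determined which complexities a fixed co-safe LTL task can have when the input is an arbitrary team of robots that wait for free. Up to polynomial-time equivalence, they are exactly the complexities that occur in PSPACE, for both feasibility and optimal cost. Moreover, the scalable tasks cannot be effectively listed. An effective classification of scalability must therefore restrict the tasks or the robots.

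## Appendix: Proofs of Lemmas

### A. Proof of Lemma 4.1

By the PSPACE-completeness of quantified Boolean formulas [27], we can map $x$ to a formula
$$\exists v_1\forall v_2\cdots\exists v_{n-1}\forall v_n\ \psi$$
that is true exactly when $x\in A$. We may take $\psi$ in conjunctive normal form with nonempty clauses, and $n\ge\max(|x|,2)$ even. Put $f_n=\psi$ and $f_{k-1}(v)=1-f_k(v0)f_k(v1)$. Two successive steps evaluate a pair $\exists\forall$, so $f_0$ is the truth value of the formula.

There are five-cycles $\alpha,\beta\in S_5$ whose commutator $\alpha\beta\alpha^{-1}\beta^{-1}$ is a five-cycle [16]. Call this commutator $\sigma^{-1}$. For $e,e'\in\{0,1\}$ we have $\alpha^e\beta^{e'}\alpha^{-e}\beta^{-e'}\sigma=\sigma^{1-ee'}$. All five-cycles are conjugate in $S_5$, so there are fixed $h_0,\dots,h_4\in S_5$ with
$$h_0\,\sigma^e\,h_1\,\sigma^{e'}\,h_2\,\sigma^e\,h_3\,\sigma^{e'}\,h_4=\sigma^{1-ee'}.$$
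Expanding this identity through $n$ levels gives
$$
\sigma^{f_0}=\prod_{d\in\{0,1,2,3\}^n}h_0^{k(d)}\,\sigma^{\psi(d\bmod 2)}\,h_4^{l(d)}\,h(d), \tag{2}
$$
where the product is in lexicographic order. Here $k(d)$ and $l(d)$ count the trailing zeros and trailing threes of $d$. The factor $h(d)$ is $h_{t+1}$ if $t$ is the last digit different from $3$, and is the identity if there is no such digit.

Let $m=2n$, and identify $d$ with the base-four expansion of $y$. The first $m$ positions of $V_y$ display $y_1,\dots,y_m$. The next positions list the literal occurrences of $\psi$. An occurrence of $v_k$ displays $y_{2(n-k)+1}$, and its symbol records its sign and whether it ends a clause. Add one to three padding positions to meet the conditions on $s$.

A fixed finite automaton can compute the factor of (2) from $V_y$ and maintain the running product. It accepts when the final product is $\sigma$. This defines $R_0$. ∎

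### B. Proof of Lemma 4.2

Apply (R1) after $\vdash$ and after each $\#$. Since $u$ ends with $\#$, it consists of complete rounds of length $\rho$ with the prescribed symbols. Every letter of every $u_r$ has both signal marks.

By (R3), $u_r$ has a data mark either at all positions belonging to bit $j$ or at none. Let $S_r$ be the set of bits of the first kind. These sets cover $[m]$, because $u\in R$. By (R2) and (R3), the value displayed for $j\in S_r$ starts at $0$ and changes exactly after each $\mathsf{flip}$ of that bit.

The conditions defining $R$ make each round increment the displayed number, and make the round displaying $2^m-1$ the last. Hence $u=B_{[m]}$ and $u_r=B_{S_r}$. Since $B_{[m]}\in R$, we have $x\in A$. ∎

### C. Proof of Lemma 4.3

If $z\ne z'$, compare the two delimited words from their beginnings to the end of the shorter one. This pair satisfies (F1).

Let $z=z'$ be well formed, and put $d=|C_0|+1$. The symbols $\vdash$ and $\dagger$ each occur once. So (F1) is impossible, and (F2) compares positions $i$ and $i+d$ of ${\vdash}z{\dashv}$, numbered from $0$. A certificate passes all these comparisons.

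Conversely, suppose that the longest such pair is not faulty. Then the separators lie exactly at the multiples of $d$, so the $C_t$ have equal length. Each $C_{t+1}$ is the image of $C_t$ under $\delta$. If the head ever left the represented cells, no later row would contain a state, whereas $C_T$ does. Thus $z$ is a certificate. ∎

### D. Proof of Lemma 5.1

(1) Take a robot that contributes the offending element of $X$. Its label at the other position is a subset of $Y$.

(2) Tiles in middle blocks are inner. Since (A1) is not raised, the robot also has a tile of the same layer at both neighboring instants. That tile must be the window's unique tile of this layer. Induct in both directions.

(3) If some own trace raises (A0) or (A1), let only that robot move. Otherwise, by (1), the alarm comes from a window, which we trim. By (2), two robots suffice to supply its tiles. A pattern specifies at most two mark sets, each with at most four marks, so eight further robots suffice to supply those marks.

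Keep all other robots at their initial states. This only removes propositions from the trace, so the window's tiles and the specified mark sets are unchanged. We obtain a plan of no greater cost in which at most ten robots move. ∎

### E. Proof of Lemma 5.2

Move each robot along its path to the beginning of its factor, and keep all other robots at their initial states. Within a block, let the robots follow their own blocks one at a time while the others wait. Then let them cross into their next blocks simultaneously. Each robot follows a prefix of its path with waiting steps inserted, so the cost does not increase. ∎

### F. Proof of Lemma 5.3

Suppose that $j\in S\cap S'$. Choose $1\le y,y'<2^m$ with $y_j\ne y'_j$. Take the first robot's blocks from the $\#$ before round $y$ through offset $j+1$, and the corresponding blocks of the second robot for round $y'$. Their tiles agree, since $j+1\le s$ and $3$ divides $\rho$.

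Together they have both data marks at offset $j$, which violates (R1). The third robot shows the corresponding pattern on layer 1. Aligning the three raises (A3) at cost less than $E$, contradicting Lemma 5.1. ∎

### G. Proof of Lemma 5.4

A robot that is not idle has a label $X\not\subseteq\{t_0\}$, necessarily after $D_0$. Since (A0) is not raised, it has a tile at that instant and at both neighboring instants. These must be the team's tiles. The tile $t_0$ occurs only in $D_0$. By induction, the robot therefore carries the team's tile from the last instant of $D_0$ to the end.

Its labels are subsets of the team's labels, so its blocks have the form (1). Idle robots carry no marks, so the active robots supply all marks of $u$. ∎

### H. Proof of Lemma 5.5

Since $B_{[m]}\in R$, some annotation of it belongs to $R'$. We schedule the given paths so that their signals form this annotation.

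Run their initial blocks $D_0$ one after another. From then on, let all robots cross between blocks simultaneously. Inside a block, each robot can wait at an unmarked state before and after each pulse. We may therefore run the pulses one at a time, in any order that preserves each robot's own order.

In a block of $B_{[m]}$, every robot has both signal marks. Among three robots, two have the same first signal pulse, say $\mathsf a$.

- To obtain signal $1$, advance these two until just before their first $\mathsf b$ pulses, and then run both of those pulses. The sequence of signal marks begins with a word of $\mathsf a^+\mathsf{bb}$.
- To obtain signal $0$, advance one through its first $\mathsf b$ pulse, and then the other through its first $\mathsf a$ pulse. The sequence begins with a word of $\mathsf a^+\mathsf{ba}$.

Run the remaining pulses in any permitted order. The resulting trace executes $(z,z,B_{[m]})$ with the required signals, so it is proper. Only waiting steps were added. ∎
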